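\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\gm}{\overline{\varphi}}
\newcommand{\Crit}{\operatorname{Crit}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}

\title{Finiteness of the Number of Critical Points\\
of Infinite Gaussian Mixture Densities in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a planar Gaussian mixture with a compactly supported mixing measure has finitely many critical points whenever the support splits into separate clusters or has a corner. The number is $O(\sigma^{-4})$ as the bandwidth $\sigma$ tends to zero. Consequently, for such a source, including the uniform distribution on any polygon, every optimal rate--distortion reproduction distribution is finitely supported. We also determine exactly which algebraic curves can consist of modes.
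\end{abstract}

\section{Introduction}

Up to a linear change of coordinates and a constant factor, a Gaussian location mixture density has the form
\begin{align}
\gm(z)=\int \exp\bigl(-\beta|z-p|^2+h(p)\bigr)\,d\Pi(p),
\qquad z\in\R^d,\quad \beta=\frac{1}{2\sigma^2}>0.
\label{eq:mixture}
\end{align}
Here $\Pi$ is a probability measure with compact support $K$, and the real function $h$ reweights it. The basic case is $h=0$.

When $K$ is finite, \citet{Wang2026} proved that $\Crit(\gm)=\{z:\nabla\gm(z)=0\}$ is finite. \citet{Okuno2026} and \citet{AR2026} extended this theorem to unequal covariances, which settled the finiteness question of \citet{AEH2019}. These proofs use Ax's functional-transcendence theorem and require finitely many components.

However, $K$ is often infinite, as in measurement-error models, Gaussian smoothing of images, and the optimality conditions of rate--distortion theory. For $d=1$, this causes no difficulty: if $K$ lies in a fixed interval, there are $O(1+\beta)$ critical points, and this order is attained~\citep{DYPS2020,PW2020}. For $d=2$, even finiteness fails, since the uniform distribution on a circle produces a circle of modes for large $\beta$. Two questions arise. Which mixing measures give finitely many critical points? Is rotational symmetry the only obstruction?

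\subsection{Main results}

Let $d=2$ and identify $\R^2$ with $\CC$. Write $U$ for the unbounded component of $\CC\setminus K$. We consider two conditions.
\begin{itemize}
\item[(A)] \emph{Separate clusters.} Some piecewise smooth Jordan curve in $U$ has points of $K$ on both sides.
\item[(B)] \emph{A corner.} There are $p_0\in K$, a disc $B$ centered at $p_0$, and a closed sector $\Theta$ with vertex $p_0$ and opening less than $\pi$, such that $B\setminus\Theta\subset U$. Moreover, as $\varepsilon\searrow0$, the measures $\varepsilon^{-\alpha}\Pi(p_0+\varepsilon\,\cdot)$ converge vaguely to a measure $\Pi_0$. This limit is a positive multiple of the unit mass at $0$ (with $\alpha=0$), of length on a ray from $0$ ($\alpha=1$), or of area on a nondegenerate sector at $0$ ($\alpha=2$).
\end{itemize}
Condition (A) holds, for example, when a line disjoint from $K$ splits it into two nonempty parts, whatever $\Pi$ looks like on those parts. It also holds for all Cantor sets and all countable compact sets with at least two points. Condition (B) holds for every positive continuous density on a polygon, convex or not, or on a simple non-closed $C^1$ arc.

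\begin{theorem}
\label{thm:main}
Suppose that $\Pi$ satisfies \textup{(A)} or \textup{(B)}. There is a constant $C_\Pi$ such that, for every $\beta>0$ and every $L$-Lipschitz function $h$ on $K$,
\[
\#\Crit(\gm)\le C_\Pi(1+\beta+L)^2 .
\]
In particular, $\gm$ has finitely many modes at every bandwidth.
\end{theorem}

Degenerate critical points are included in the count. The exponent $2$ is optimal, by the product form of an example of \citet{PW2020}. Take $\Pi$ uniform on $[-1,1]^2$ and $e^{h(p)}=\prod_{j=1}^2(2+\cos(\beta p_j/2))$, so that $L\le\beta$. On $[-1/2,1/2]^2$, the mixture is proportional to a product of univariate factors $2+e^{-\beta/16}\cos(\beta z_j/2)+O(e^{-\beta/4})$. Hence it has at least $c\beta^2$ modes for large $\beta$.

Theorem~\ref{thm:main} applies to the rate--distortion problem, in which the mutual information $I(X;Y)$ is minimized subject to $X\sim\Pi$ and $\Ex|X-Y|^2\le D$. For a bounded scalar source, the optimal $Y$ takes finitely many values~\citep{Fix1978,Rose1994}. The classical argument uses the isolation of zeros of analytic functions of one variable, and it does not exclude curves in the plane.

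\begin{corollary}
\label{cor:rd}
Suppose that $\Pi$ satisfies \textup{(A)} or \textup{(B)}, and let $0<D<\Ex|X-\Ex X|^2$. Then every optimal reproduction $Y$ takes at most $C'_\Pi D^{-2}$ values.
\end{corollary}

The second theorem shows that a connected support with smooth boundary does not guarantee finiteness, and that curves of modes need no symmetry. Here a mode is a local maximum, not necessarily strict.

\begin{theorem}
\label{thm:curves}
Fix $\beta>0$ and $h=0$. Let $P$ be an irreducible real polynomial on $\R^2$ whose zero set $Z$ is infinite. The following are equivalent.
\begin{enumerate}
\item[\textup{(i)}] For some compactly supported $\Pi$, infinitely many points of $Z$ are critical for $\gm$.
\item[\textup{(ii)}] For some $k$, one has $P=\sum_{j,l=0}^{k}a_{jl}z^j\bar z^{\,l}$ with $a_{kk}\neq0$.
\item[\textup{(iii)}] There is a disc with the following property. On the closure of any bounded connected smooth domain containing it, there is a positive continuous mixing density for which every point of $Z$ is a mode of $\gm$.
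\end{enumerate}
\end{theorem}

Thus a noncircular ellipse is never a curve of modes. The proof of (ii)$\Rightarrow$(iii) does not use irreducibility, so every polynomial lemniscate $|q(z)|=1$ does occur. By Hilbert's lemniscate theorem, curves of modes therefore approximate every Jordan curve.

\begin{remark}
\label{rem:method}
Ax's theorem does not apply to \eqref{eq:mixture}, which need not be algebraic over finitely many exponentials. Growth estimates alone are also insufficient, because B\'ezout's theorem has no general analogue for entire maps~\citep{CS1972}. The multivariate Jensen-type bound used by \citet[Proposition~3.1]{HSW2026} requires a lower bound for the gradient on a whole complex sphere, which they obtain from random sampling. Our argument is deterministic in $\Pi$. The use of a corner follows an idea from the Pompeiu problem~\citep{BST1973} and corner scattering~\citep{BPS2014}. In those problems the relevant complex curve is a known conic. Here it is unknown and need not be algebraic.
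\end{remark}

The next three sections prove these statements in order.

\section{Proof of Theorem~\ref{thm:main}}

The proof has two main steps. First, an excess of critical points produces a long complex Brownian path along which the mixture is almost constant. The Gaussian factor keeps this path near two complex lines. Second, near those lines, analytic continuation through $U$ isolates the contribution of a cluster or a corner.

After a similarity, assume that $0\in K\subset\{|p|\le1\}$, and normalize $h(0)=0$. Under (A), we place $0$ outside the Jordan curve. Under (B), we take $p_0=0$ and $\Theta=\{|\arg p|\le\theta\}$ with $\theta<\pi/2$.

Critical points lie in the convex hull of $K$. The Hessian of $\log\gm$ is $-2\beta I$ plus $4\beta^2$ times the covariance matrix of a probability measure on $K$. It is negative definite for $\beta<1/2$, so we assume $\beta\ge1/2$. Put $n=1+\beta+L$.

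If the theorem fails, there is a sequence of pairs $(\beta,h)$, possibly constant, whose mixtures have at least $N$ critical points, where $N/n^2\to\infty$. Choose $r$ with
\[
n=o(r),\qquad r^2=o(N).
\]
All asymptotic notation refers to this sequence, and ``with high probability'' means with probability tending to one. Positive constants $c,C$ do not depend on the index of the sequence.

Let $d\mu=e^{h(p)-\beta|p|^2}d\Pi$; the density lies between $e^{-n}$ and $e^n$. For $x=(\zeta,\omega)\in\CC^2$, set
\[
u=\frac{\zeta\omega}{\beta},\qquad
\kappa=|\zeta\omega|^{1/2},\qquad
E(x)=\int e^{p\zeta+\bar p\omega}\,d\mu(p),\qquad
F=e^{-u}E .
\]
Then $F(\beta\bar z,\beta z)=\gm(z)$, and
\begin{align}
dF=e^{-u}\bigl(H\,d\zeta+G\,(d\omega-d\zeta)\bigr),
\label{eq:dF}
\end{align}
where
\[
H=\int\Bigl(p+\bar p-\frac{\zeta+\omega}{\beta}\Bigr)e^{p\zeta+\bar p\omega}\,d\mu,
\qquad
G=\int\Bigl(\bar p-\frac{\zeta}{\beta}\Bigr)e^{p\zeta+\bar p\omega}\,d\mu .
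\]
The entire functions $E,G,H$ are bounded in modulus by $e^{C(n+|x|)}$. We identify a critical point $z$ with $x_0=(\beta\bar z,\beta z)$. At such a point, $G=H=0$, $|x_0|<2n$, and $F\ge e^{-4n}$.

\subsection{A path on which the mixture is almost constant}

Let $S=\{H=0\}$. At $x_*=(2\beta,2\beta)$, the first factor in the integrand of $H$ is at most $-2$, so $|H(x_*)|\ge e^{-5n}$. The Lelong--Jensen formula centered at $x_*$ gives
\[
\int_0^{8r}\operatorname{Area}\bigl(S\cap\{|x-x_*|<s\}\bigr)\frac{ds}{\pi s^3}
\le \max_{|x-x_*|=8r}\log\frac{|H(x)|}{|H(x_*)|}\le Cr .
\]
Consequently,
\begin{align}
\operatorname{Area}\bigl(S\cap\{|x|<3r\}\bigr)\le Cr^3 .
\label{eq:area}
\end{align}

The normalization $\widetilde S$ of $S$ is a Riemann surface, possibly disconnected, that maps properly onto $S$. By Brownian motion $X_t$ on $S$, we mean the image of Brownian motion on $\widetilde S$ in a smooth conformal metric. Holomorphic functions of $X_t$ are local martingales. Let $\tau_s$ be the first time at which $|X_t|=s$; for a start inside that sphere, it is almost surely finite.

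\begin{lemma}
\label{lem:path}
There is a Brownian motion on $S$, started at a critical point $x_0$, with the following properties.
\begin{enumerate}
\item[\textup{(i)}] With high probability, $|G(X_t)|\le1$ and $|F(X_t)-F(x_0)|\le e^{-r}$ for all $t\le\tau_r$.
\item[\textup{(ii)}] For every sequence $s$ with $2n\le s\le r$, one has $\sup_{t\le\tau_s}|u(X_t)|=O_P(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a regular value $r'\in[2r,3r]$ of $|x|$ on $\widetilde S$. Let $g$ be the Green function of $\Omega=\{|x|<r'\}\subset\widetilde S$, with a singularity $-\log|\cdot|$. Lift $N$ distinct critical points to $y_1,\dots,y_N\in\Omega$, and put $\Gamma=\sum_i g(\cdot,y_i)$. Since $G$ vanishes at each $y_i$, the maximum principle gives
\[
|G|\le e^{Cr-\Gamma}\quad\text{on }\Omega .
\]
Take $\Lambda\to\infty$ with $\Lambda r^2=o(N)$, and a regular value $T\in[3\Lambda r,4\Lambda r]$ of $\Gamma$. On $\Omega_T=\{\Gamma>T\}$, we eventually have $|G|\le e^{-2\Lambda r}$. The Green functions of $\Omega_T$ with poles $y_i$ add up to $\Gamma-T$.

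Let $\tau'$ be the exit time from $\Omega_T$, and let $dA$ be the area induced from $\CC^2$. Green's formula for $|x|^2$, applied on $\Omega$ and on $\Omega_T$, yields
\begin{align*}
\sum_i\bigl(r'^2-|x(y_i)|^2\bigr)&=\frac2\pi\int_\Omega\Gamma\,dA,\\
\sum_i\bigl(\Ex_{y_i}|X_{\tau'}|^2-|x(y_i)|^2\bigr)&=\frac2\pi\int_\Omega(\Gamma-T)_+\,dA .
\end{align*}
Subtracting and using \eqref{eq:area}, we obtain $\sum_i\Ex_{y_i}(r'^2-|X_{\tau'}|^2)\le CTr^3$. The quantity inside the expectation is nonnegative, and is at least $3r^2$ when $\tau'\le\tau_r$. Hence, for some $i$,
\[
\mathbb{P}_{y_i}(\tau'\le\tau_r)\le C\Lambda r^2/N\to0 .
\]
Start at this $y_i$, and call its image $x_0$.

Let $\tau$ be the minimum of $\tau'$, $\tau_r$, and the first times at which $|u|=\Lambda r$ or $|F-F(x_0)|=e^{-r}$. Up to time $\tau$, we have $H=0$ and $|e^{-u}G|\le e^{-\Lambda r}$. By \eqref{eq:dF} and the It\^o isometry,
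\[
\Ex|F(X_\tau)-F(x_0)|^2\le Cr^2e^{-2\Lambda r}.
\]
So the probability of stopping because of $F$ tends to zero.

Up to time $\tau$, we also have $|F|\ge e^{-5n}$. This is where the Gaussian factor enters:
\begin{align}
\re u=\log|E|-\log|F|\le C(n+|x|).
\label{eq:key}
\end{align}
For a suitable constant $C_1$, the process $Y=C_1s-u$ thus has positive real part up to time $\tau\wedge\tau_s$. Its initial value lies in $(0,C_1s]$. For $\lambda>0$, the bounded nonnegative martingale $\re\bigl(Y/(Y+\lambda s)\bigr)$ is at least $1/2$ whenever $|Y|\ge\lambda s$. Doob's inequality gives
\[
\mathbb{P}\Bigl(\sup_{t\le\tau\wedge\tau_s}|Y_t|\ge\lambda s\Bigr)\le 2C_1/\lambda .
\]
Taking $s=r$ shows that the probability of stopping because of $u$ tends to zero. Therefore $\tau=\tau_r$ with high probability, and both assertions follow.
\end{proof}

A probability measure $\sigma$ is a \emph{Jensen measure} for $y\in\CC^2$ if $\log|g(y)|\le\int\log|g|\,d\sigma$ for every entire $g$. By subharmonicity, the law of $X_{\tau_s}$ is a Jensen measure for the starting point.

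At $X_{\tau_r}$, the function $\kappa+\log^+|G|$ is at most $Cr$. By Lemma~\ref{lem:path}, it is also $O_P(\sqrt{\beta r})=o_P(r)$. Hence
\[
m:=\Ex\bigl[(\kappa+\log^+|G|)(X_{\tau_r})\bigr]+n+\log r=o(r).
\]
Put $\rho=\sqrt{mr}$ and $M_0=\sqrt{m\rho}$, so that $m=o(M_0)$, $M_0=o(\rho)$, and $\rho=o(r)$. Now use the Markov property and apply Doob's inequality to the conditional expectation of the same function. With high probability, every $X_t$ with $t\le\tau_\rho$ has a Jensen measure $\sigma$ on $S\cap\{|x|=r\}$ satisfying
\begin{align}
\int(\kappa+\log^+|G|)\,d\sigma+n+\log r\le M_0 .
\label{eq:jensen}
\end{align}

\subsection{Continuation through the complement of the support}

The next lemma adapts the classical Borel transform of a function of exponential type to a Jensen measure concentrated near $\zeta\omega=0$. Consider
\[
\Phi(x)=\int b(p,x)e^{p\zeta+\bar p\omega}\,d\mu(p),
\]
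where $b$ is measurable in $p$, affine in $x$, and $|b|\le4(1+|x|)$. This includes $E$, $G$ and $H$. Write $\Phi_V$ for the same integral restricted to a set $V$.

\begin{lemma}
\label{lem:borel}
Fix a piecewise smooth curve $\gamma$ in $U$. There are $c,C>0$, depending only on $K$ and $\gamma$, for which the following holds. Let $y$ have a Jensen measure $\sigma$ on $\{|x|=R\}$, where $R\ge1$, and suppose that
\[
\int(\kappa+\log^+|\Phi|)\,d\sigma+n+\log R\le M,\qquad M+|y|\le cR .
\]
\begin{enumerate}
\item[\textup{(i)}] If $\gamma$ is a Jordan curve whose interior $V$ omits $0$, then $|\Phi_V(y)|\le e^{-cR}$.
\item[\textup{(ii)}] If $\gamma$ runs from $t_1$ to $t_2$, and $y=(\zeta,\omega)$ satisfies $\Phi(y)=0$, $|\omega|\le|\zeta|$ and $\kappa(y)\le M$, then
\[
\left|\int\left(\int_\gamma\frac{e^{t\zeta}\,dt}{t-p}\right)b(p,y)e^{\bar p\omega}\,d\mu(p)\right|
\le e^{CM}\bigl(|e^{t_1\zeta}|+|e^{t_2\zeta}|\bigr).
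\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a representing measure.}
Put $W=\kappa+\log^+|\Phi|$, and let $A$ be a large constant depending only on $K$ and $\gamma$. For entire $g$, the Jensen inequality gives
\[
|g(y)|\le e^{AM}\max_{|x|=R}|g|e^{-AW}.
\]
By the Hahn--Banach and Riesz theorems, there is a complex measure $\nu$ on this sphere such that
\begin{align}
g(y)=\int g\,d\nu\quad\text{for all entire }g,
\qquad
\int e^{AW}d|\nu|\le e^{AM}.
\label{eq:nu}
\end{align}
Split the sphere into $\Sigma_1=\{|\omega|\le|\zeta|\}$ and $\Sigma_2=\{|\zeta|<|\omega|\}$.

Suppose that $g=\sum g_{jl}\zeta^j\omega^l$ satisfies $|g|\le e^{a|x|}$, with $3a\le A$. Cauchy's estimate on the bidisc of radius $2s$ gives $\sum|g_{jl}|s^{j+l}\le4e^{3as}$. Write $g=g_++g_-$, where $g_+$ collects the terms with $j>l$. We have $|\zeta^j\omega^l|\le\kappa^{j+l}$ if $j\le l$ and $|\omega|\le|\zeta|$, and also if $j>l$ and $|\zeta|\le|\omega|$. Applying \eqref{eq:nu} to $g_+$, we find
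\begin{align}
\int_{\Sigma_1}g\,d\nu
=g_+(y)+\int_{\Sigma_1}g_-\,d\nu-\int_{\Sigma_2}g_+\,d\nu
=g_+(y)+O(e^{AM}).
\label{eq:split}
\end{align}
Here $|g_+(y)|\le4e^{3a|y|}$. Under the hypotheses of (ii), also $g_+(y)=g(y)+O(e^{AM})$. The same argument gives $\int_{\Sigma_2}g\,d\nu=g_-(y)+O(e^{AM})$, with $|g_-(y)|\le4e^{3a|y|}$.

\emph{Step 2: a differential equation.}
In case (i), let $t_*$ be the initial point of $\gamma$ and put $w=\bar t_*$. In case (ii), put $w=0$. Define a complex measure on $K$ by
\[
d\lambda_x(p)=e^{-w\omega}\bigl(b(p,x)e^{\bar p\omega}\,d\mu(p)-\Phi(x)\,d\delta_0(p)\bigr).
\]
Then $\int e^{p\zeta}d\lambda_x=0$ for all $x$. Its total variation satisfies $\|\lambda_x\|\le e^{n+C(1+|x|)}$. On $\Sigma_1$ we have $|\omega|\le\kappa$, and hence
\begin{align}
\|\lambda_x\|\le CRe^{n+CW(x)}\qquad(x\in\Sigma_1).
\label{eq:variation}
\end{align}
For $|t|>1$, let
\[
\Psi(t,x)=-\int\left(\int_0^p\frac{e^{(p-s)\zeta}}{t-s}\,ds\right)d\lambda_x(p),
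\]
where the inner integral is along a segment. This function tends to zero as $t\to\infty$. Integration by parts in $s$, together with $\int e^{p\zeta}d\lambda_x=0$, shows that
\begin{align}
(\partial_t+\zeta)\Psi=\int\frac{d\lambda_x(p)}{t-p}.
\label{eq:ode}
\end{align}

Fix a path in $U$ that starts at $3$ and ends by traversing $\gamma$. Cover it by a finite chain of overlapping discs at distance at least $\delta\in(0,1)$ from $K$, the first contained in $\{|t|>2\}$. Integrating \eqref{eq:ode} with the factor $e^{t\zeta}$ continues $\Psi$ along this chain. Each branch is entire in $x$ and bounded by $e^{n+C(1+|x|)}$. None of the constants in this step depends on $A$. We now fix $A$ large enough for \eqref{eq:split} to apply to a constant multiple of each branch, and for \eqref{eq:nu} to control \eqref{eq:variation}.

\emph{Step 3: a single-valued approximation.}
Put $\ell=\lfloor\delta R/6\rfloor$. Since $1\le M\le cR$, we may assume $\ell\ge1$. For $x\in\Sigma_1$, define
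\[
\Psi_\ell(t,x)=\sum_{j=0}^{\ell-1}\frac{j!}{\zeta^{j+1}}\int\frac{d\lambda_x(p)}{(t-p)^{j+1}} .
\]
On the chain, $|\zeta||t-p|\ge3\ell$, so $|\Psi_\ell|\le\|\lambda_x\|$. Moreover,
\[
(\partial_t+\zeta)(\Psi-\Psi_\ell)=\frac{\ell!}{\zeta^\ell}\int\frac{d\lambda_x(p)}{(t-p)^{\ell+1}} .
\]
Let $|t|\ge2$. Two closed half-circles of directions always intersect. Hence there is a ray from $t$ whose points $s$ satisfy both $\re((s-t)\zeta)\le0$ and $|s|^2\ge|t|^2+|s-t|^2$. On this ray, $|s-p|\ge|s|/2\ge1$. Integrating the last equation along it with the factor $e^{(s-t)\zeta}$ gives, for the original branch,
\[
|\Psi-\Psi_\ell|\le4\cdot3^{-\ell}\|\lambda_x\| .
\]

Consider the function
\[
J(t)=\int_{\Sigma_1}(\Psi-\Psi_\ell)(t,x)\,d\nu(x),
\]
which is holomorphic along the chain. By \eqref{eq:nu}--\eqref{eq:variation}, it is bounded there by $e^{C(M+|y|)}$. On the first disc, it is bounded by $e^{CM}3^{-\ell}$. Apply the two-constants theorem successively along the fixed chain. If $(M+|y|)/R$ is small enough, we obtain
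\begin{align}
|J(t)|\le e^{-c'R}\quad\text{at every point of the path},
\label{eq:small}
\end{align}
where $c'>0$ depends only on the chain and the path.

\emph{Step 4: the two conclusions.}
In case (i), one turn around $\gamma$ leaves $\Psi_\ell$ unchanged. By \eqref{eq:ode} and Cauchy's formula, it changes $\Psi(t_*,x)$ by $\pm2\pi i\,g(x)$, where
\[
g(x)=e^{-t_*\zeta-\bar t_*\omega}\Phi_V(x).
\]
Thus \eqref{eq:small} gives $|\int_{\Sigma_1}g\,d\nu|\le e^{-c'R}$. Repeat Steps 2 and 3 with $\zeta,p$ exchanged with $\omega,\bar p$, using the conjugate path and $w=t_*$. This gives the same bound on $\Sigma_2$ for the same $g$. By \eqref{eq:nu}, $|g(y)|\le2e^{-c'R}$, and (i) follows after decreasing $c$.

In case (ii), \eqref{eq:split} and \eqref{eq:small} give
\[
\Psi(t,y)=\int_{\Sigma_1}\Psi_\ell\,d\nu+O(e^{CM})=O(e^{CM})
\]
along the path. By \eqref{eq:ode}, the integral in (ii) equals $e^{t_2\zeta}\Psi(t_2,y)-e^{t_1\zeta}\Psi(t_1,y)$.
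\end{proof}

\subsection{Separate clusters}

Assume (A), and let $V$ be the interior of the Jordan curve. By \eqref{eq:jensen} and the vanishing of $H$ on $S$, Lemma~\ref{lem:borel}(i) applies to both $G$ and $H$ with $R=r$. With high probability,
\[
|G_V(X_t)|+|H_V(X_t)|\le2e^{-cr}\qquad\text{for all }t\le\tau_\rho .
\]
On the same time interval, $|u|=O_P(\rho)=o_P(r)$. The function $F_V=e^{-u}E_V$ satisfies \eqref{eq:dF} with $G_V,H_V$ in place of $G,H$. Stop the path if $|e^{-u}|(|G_V|+|H_V|)$ exceeds $e^{-cr/2}$, and apply the It\^o isometry. It follows that, with high probability,
\[
|F_V(X_{\tau_\rho})-F_V(x_0)|\le e^{-cr/4}.
\]

Let $a=E_V(x_0)/E(x_0)\in(0,1)$, and consider
\[
\Phi=E_V-aE=e^{u}(F_V-aF).
\]
The preceding estimate and Lemma~\ref{lem:path} show that $|\Phi(X_{\tau_\rho})|\le1$ with high probability. Also $\kappa(X_{\tau_\rho})=O_P(\sqrt{\beta\rho})=o_P(\rho)$. Since $\kappa+\log^+|\Phi|\le C\rho$ on the sphere of radius $\rho$, its expectation at $X_{\tau_\rho}$ is $o(\rho)$.

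Apply Lemma~\ref{lem:borel}(i) again, now with $R=\rho$, $y=x_0$ and $b=\mathbf{1}_V-a$. It gives $(1-a)E_V(x_0)\le e^{-c\rho}$. However, the integrand of $E(x_0)$ is positive, and $\Pi$ has positive mass on both sides of the curve. Therefore
\[
(1-a)E_V(x_0)=\frac{E_V(x_0)E_{K\setminus V}(x_0)}{E(x_0)}\ge e^{-Cn}.
\]
This contradicts $n=o(\rho)$.

\subsection{A corner}

Assume (B). We first find a point of the path in a prescribed direction. Write $X_{\tau_\rho}=(\zeta,\omega)$ and $v=(\zeta+\bar\omega)/\rho$. Since $\kappa=o_P(\rho)$, the bounded variable $v$ satisfies $|v|\to1$ in probability. For each fixed $j\ge1$, the martingale property gives
\[
\Ex v^j=\rho^{-j}\,\Ex(\zeta^j+\bar\omega^j)+o(1)=O\bigl((n/\rho)^j\bigr)+o(1)\to0 .
\]
Thus $v$ converges in law to the uniform distribution on the unit circle.

We may therefore select points $y\in S$ satisfying \eqref{eq:jensen}, with $|y|=\rho$, $\kappa(y)=o(\rho)$ and $v\to-1$. The reflection $(\zeta,\omega)\mapsto(\bar\omega,\bar\zeta)$ preserves $S$ and $\kappa$, and takes Jensen measures to Jensen measures. After applying it where necessary, $y=(\zeta,\omega)$ satisfies
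\[
\zeta/\rho\to-1,\qquad\omega/\rho\to0,
\]
and Lemma~\ref{lem:borel}(ii) applies with $\Phi=H$, $R=r$ and $M=o(\rho)$.

Fix $a>0$ smaller than the radius of $B$, and $\theta'\in(\theta,\pi/2)$. Let
\[
\gamma=\{ae^{i\psi}:\theta'\le\psi\le2\pi-\theta'\}\subset U .
\]
Its endpoints have real part $2\eta$, where $\eta=(a\cos\theta')/2>0$. Put $K'=\{p\in K:|p|<a,\ \re p\le\eta\}$. This is a neighborhood of $0$ in $K$, and it lies in $\Theta$. Uniformly in $p\in K$,
\begin{align}
\frac1{2\pi i}\int_\gamma\frac{e^{t\zeta}\,dt}{t-p}
=\mathbf{1}_{K'}(p)\,e^{p\zeta}+O(e^{-\eta\rho/4}).
\label{eq:kernel}
\end{align}
Indeed, if $\re p\le\eta$, complete $\gamma$ to a circle; the added arc lies in $\re t\ge2\eta$. If $\re p>\eta$, replace the part of $\gamma$ in $\re t\le\eta/2$ by a vertical chord. In both cases, the remaining integral is over a set in $\re t\ge\eta/2$ whose distance from $p$ is bounded below.

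Lemma~\ref{lem:borel}(ii) and \eqref{eq:kernel} now give
\[
|H_{K'}(y)|\le e^{-\eta\rho/4+o(\rho)}.
\]
On the other hand, substituting $p=s/\rho$ yields
\begin{align}
\beta\rho^{\alpha-1}H_{K'}(y)\longrightarrow\int e^{-s}\,d\Pi_0(s).
\label{eq:limit}
\end{align}
To justify this, note that $\beta/\rho\to0$ and $|h(p)-\beta|p|^2|\le n|s|/\rho$. The rescaled integrand therefore converges locally uniformly to $e^{-s}$, and is bounded by $2e^{-|s|(\cos\theta)/2}$ on $\rho K'$. The tails are uniformly small, because (B) implies $\Pi(\{|p|\le\varepsilon\})\le C\varepsilon^\alpha$ for all $\varepsilon>0$.

In the three cases of (B), the limit in \eqref{eq:limit} is a positive multiple of
\[
1,\qquad e^{-i\psi},\qquad\text{or}\qquad
\int_{\psi_1}^{\psi_2}e^{-2i\psi}\,d\psi\quad(0<\psi_2-\psi_1<\pi).
\]
None of these is zero. Since $\beta\le\rho$ and $\rho\to\infty$, this contradicts the exponential bound, and Theorem~\ref{thm:main} is proved.
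\qed

\section{Proof of Corollary~\ref{cor:rd}}

We use the standard variational description of the rate--distortion function; see \citet{Rose1994}. In the stated range this function is convex and strictly decreasing. Hence an optimal pair has distortion exactly $D$ and minimizes $I(X;Y)+\beta\Ex|X-Y|^2$ for some $\beta>0$. By the Gibbs variational principle, the law $Q$ of $Y$ maximizes
\[
\int\log g_Q\,d\Pi,\qquad g_Q(p)=\int e^{-\beta|p-z|^2}\,dQ(z),
\]
and the joint law is $g_Q(p)^{-1}e^{-\beta|p-z|^2}\,d\Pi(p)\,dQ(z)$.

Define $\gm$ by \eqref{eq:mixture} with $h=-\log g_Q$. Perturbing $Q$ toward a point mass gives $\gm\le1$, while $\int\gm\,dQ=1$. So every point of the support of $Q$ is a global maximum of $\gm$. In particular, this support lies in the convex hull of $K$, and $h$ is Lipschitz on $K$ with constant $2\beta\operatorname{diam}K$. By Theorem~\ref{thm:main}, the support has at most $C(1+\beta)^2$ points.

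Finally, the Laplacian of $\gm$ is nonpositive at those points. Therefore
\[
0\ge\int\Delta\gm\,dQ=4\beta^2D-4\beta ,
\]
so $\beta\le1/D$. Since $D$ is bounded, the claim follows.
\qed

\section{Proof of Theorem~\ref{thm:curves}}

After a dilation, assume $\beta=1$. Extend $P$ to a polynomial on $\CC^2$ through $(\zeta,\omega)=(\bar z,z)$. The implication (iii)$\Rightarrow$(i) is immediate.

Suppose (i), and define $E$ and $F=e^{-\zeta\omega}E$ as before. The complex curve $\{P=0\}$ is irreducible, since $P$ is irreducible over $\R$ and has infinitely many real zeros. The critical points on it accumulate, so $F$ equals a positive constant on the whole curve. As in \eqref{eq:key}, it follows that $\re(\zeta\omega)\le C(1+|x|)$ there.

No branch of the curve can have poles of both $\zeta$ and $\omega$. Otherwise $\zeta\omega$ would have a pole of higher order than either, and the inequality would fail along a ray in the local parameter. Thus the closure of the curve in $\mathbb{P}^1\times\mathbb{P}^1$ omits $(\infty,\infty)$. Being real, $P$ has the same degree $k$ in $z$ and in $\bar z$. Omitting that point means exactly that $a_{kk}\ne0$, which proves (ii).

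Now suppose (ii). For a distribution $T$ on the plane, write $\widehat T(x)=\langle T,e^{p\zeta+\bar p\omega}\rangle$. The real differential operator $\mathcal{P}=P(-\partial_p,-\partial_{\bar p})$ satisfies $\widehat{\mathcal{P}T}=P\widehat T$ and has principal part $a_{kk}(\Delta/4)^k$. Put $\mathcal{Q}=\mathcal{P}^4$, an elliptic operator of order $q=8k$. The Gaussian $m_0(p)=\pi^{-1}e^{-|p|^2}$ has $\widehat m_0=e^{\zeta\omega}$, which corresponds to a constant mixture. We shall make its support compact while changing its transform only by a multiple of $P^4$.

\emph{Step 1: removing the tail.}
By (ii), $|P|\ge c$ on $\{|\zeta|,|\omega|\ge A\}$ for some $A$. Choose a smooth cutoff $\chi$ with bounded derivatives, equal to $1$ where $\min(|\zeta|,|\omega|)\le A$ and to $0$ where this minimum exceeds $A+1$. On its support, $|e^{\zeta\omega}|\le Ce^{C|\zeta+\bar\omega|}$.

We use the following theorem~\citep[Theorem~4.4.2]{HormanderSCV}. If $\phi$ is plurisubharmonic on $\CC^2$ and $f$ is a $\bar\partial$-closed $(0,1)$-form in $L^2(e^{-\phi})$, then $\bar\partial v=f$ has a solution in $L^2(e^{-\phi}(1+|x|^2)^{-2})$. Apply it to
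\[
f=P^{-4}e^{\zeta\omega}\,\bar\partial\chi,\qquad
\phi=2C|\zeta+\bar\omega|+3\log(1+|x|^2).
\]
Then $\chi e^{\zeta\omega}-P^4v$ is entire, and the mean value inequality bounds it by a polynomial times $e^{C|\zeta+\bar\omega|}$. By the Paley--Wiener--Schwartz theorem, it equals $\widehat T$ for a compactly supported distribution $T$. The quotient
\[
\Xi=(e^{\zeta\omega}-\widehat T)/P^4
\]
is entire. We may assume that $T$ is smooth, by subtracting $\mathcal{Q}(\mathcal{E}*T)$ for a compactly supported parametrix $\mathcal{E}$ of $\mathcal{Q}$.

Use coordinates $\xi,\eta\in\R^2$ in which $p\zeta+\bar p\omega=p\cdot(\xi+i\eta)$. The division estimate $|\Xi(x)|\le C\sup_{|x'-x|\le1}|P^4\Xi|(x')$ \citep[Section~7.3]{HormanderI} gives
\[
|\Xi|\le C_je^{C|\xi|^2}(1+|\eta|)^{-j}\qquad\text{for every }j .
\]
Fourier inversion, with the contour shifted to $\xi=cp$, shows that $\Xi=\widehat\psi$ for a smooth $\psi$ whose derivatives are all $O(e^{-c|p|^2})$. Replacing $\psi$ by its real part, we have $\mathcal{Q}\psi=m_0$ outside a compact set.

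For large $R$, let $\chi_R$ equal $0$ on $|p|\le R$ and $1$ on $|p|\ge R+1$, with derivatives bounded independently of $R$. Then
\[
m_1=m_0-\mathcal{Q}(\chi_R\psi)
\]
equals $m_0$ on $|p|\le R$, vanishes on $|p|\ge R+1$, and is at least $-\varepsilon_R$ everywhere, where $\varepsilon_R=Ce^{-cR^2}$.

\emph{Step 2: restoring positivity.}
Put $e_j(t)=\sum_{i\ge j}t^i/i!$. Consider a bounded smooth domain containing the closed unit disc. Let $s$ be smooth on its closure, positive inside and zero on the boundary, with $|\nabla s|\ge c$ on $|p|\ge1$. For $j\in\{q,q+1\}$, extend $e_j(\lambda s)$ by zero. Applying $\mathcal{Q}$ creates no boundary distribution. Inside the domain, for $\lambda\ge1$,
\[
\mathcal{Q}e_j(\lambda s)=\bigl(c_0\lambda^q|\nabla s|^q+O(\lambda^{q-1})\bigr)e_{j-q}(\lambda s),
\qquad c_0>0 .
\]
For large $\lambda$, this is at least $e_{j-q}(\lambda s)$ on $|p|\ge1$. The choice of $\lambda$ depends only on $P$, $c$ and bounds for the derivatives of $s$.

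First take $j=q+1$ and $s=(1+(R+2)^2)^{1/2}-(1+|p|^2)^{1/2}$ on $|p|<R+2$. Then $\lambda\ge2$ can be chosen independently of $R$. The function $\mathcal{Q}e_{q+1}(\lambda s)$ is continuous on the plane and nonnegative for $|p|\ge1$. It is at least $1$ for $1\le|p|\le R+1$, and is $O(e^{\lambda R})$ for $|p|\le1$. Fix $R$ large. Then
\[
m_2=m_1+\varepsilon_R\,\mathcal{Q}e_{q+1}(\lambda s)
\]
is continuous, nonnegative, positive on $|p|\le1$, and supported in $|p|\le R+2$.

Next, let $\Omega$ be a bounded connected smooth domain containing $\{|p|\le R+2\}$. It carries a function $s'$ of the kind above. Indeed, take a Morse function that is positive inside and has the boundary as a regular zero level, and move its finitely many critical points into the unit disc by a diffeomorphism supported in $\Omega$. For large $\lambda'$, we have $\mathcal{Q}e_q(\lambda's')\ge1$ on $\overline\Omega\cap\{|p|\ge1\}$. Let $b\ge0$ be a nonzero smooth function supported in the unit disc. For small $\varepsilon>0$,
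\[
m_3=m_2+\varepsilon\,\mathcal{Q}e_q(\lambda's')-\varepsilon\,\mathcal{P}^2b
\]
is positive and continuous on $\overline\Omega$, and vanishes outside it.

By construction, $\widehat m_3$ differs from $e^{\zeta\omega}-\varepsilon P^2\widehat b$ by an entire multiple of $P^4$. Take the mixing density proportional to $e^{|p|^2}m_3(p)$. Near each point of $Z$, its mixture is a positive multiple of
\[
1-e^{-|z|^2}P^2\bigl(\varepsilon\,\widehat b(\bar z,z)+O(P^2)\bigr).
\]
Since $\widehat b(\bar z,z)>0$, every point of $Z$ is a local maximum. This proves (iii).
\qed

\section{Conclusion}

In the plane, finiteness of the critical set does not require finitely many components. Separate clusters or a single corner suffice, and the resulting bound is the square of the univariate one. Algebraic curves of modes are characterized by one coefficient of their equation.

We have not characterized all mixing measures with a finite critical set, and our results assume a common covariance. The restriction to the plane is essential for Theorem~\ref{thm:main} as stated: in $\R^3$, two separate coaxial circles produce circles of modes at small bandwidths.

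\begin{thebibliography}{99}

\bibitem[Am\'endola et~al.(2019)]{AEH2019}
Am\'endola, C., Engstr\"om, A., and Haase, C. (2019).
Maximum number of modes of Gaussian mixtures.
\emph{Information and Inference}. arXiv:1702.05066.

\bibitem[Am\'endola and Rodriguez(2026)]{AR2026}
Am\'endola, C. and Rodriguez, J.~I. (2026).
A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite.
arXiv:2608.28558.

\bibitem[Bl{\aa}sten et~al.(2014)]{BPS2014}
Bl{\aa}sten, E., P\"aiv\"arinta, L., and Sylvester, J. (2014).
Corners always scatter.
\emph{Communications in Mathematical Physics}, 331:725--753.

\bibitem[Brown et~al.(1973)]{BST1973}
Brown, L., Schreiber, B.~M., and Taylor, B.~A. (1973).
Spectral synthesis and the Pompeiu problem.
\emph{Annales de l'Institut Fourier}, 23(3):125--154.

\bibitem[Cornalba and Shiffman(1972)]{CS1972}
Cornalba, M. and Shiffman, B. (1972).
A counterexample to the ``transcendental Bezout problem''.
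\emph{Annals of Mathematics}, 96:402--406.

\bibitem[Dytso et~al.(2020)]{DYPS2020}
Dytso, A., Yagli, S., Poor, H.~V., and Shamai, S. (2020).
The capacity achieving distribution for the amplitude constrained additive Gaussian channel: an upper bound on the number of mass points.
\emph{IEEE Transactions on Information Theory}, 66(4):2006--2022.

\bibitem[Fix(1978)]{Fix1978}
Fix, S.~L. (1978).
Rate distortion functions for squared error distortion measures.
In \emph{Proceedings of the 16th Annual Allerton Conference on Communication, Control, and Computing}.

\bibitem[Han et~al.(2026)]{HSW2026}
Han, Y., Shen, Y., and Wu, Y. (2026).
Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions.
arXiv:2610.40566.

\bibitem[H\"ormander(1983)]{HormanderI}
H\"ormander, L. (1983).
\emph{The Analysis of Linear Partial Differential Operators I}. Springer.

\bibitem[H\"ormander(1990)]{HormanderSCV}
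H\"ormander, L. (1990).
\emph{An Introduction to Complex Analysis in Several Variables}, third edition. North-Holland.

\bibitem[Okuno(2026)]{Okuno2026}
Okuno, A. (2026).
Unconditional finiteness of the number of critical points of Gaussian mixture densities.
arXiv:2608.30334.

\bibitem[Polyanskiy and Wu(2020)]{PW2020}
Polyanskiy, Y. and Wu, Y. (2020).
Self-regularizing property of nonparametric maximum likelihood estimator in mixture models.
arXiv:2008.08244.

\bibitem[Rose(1994)]{Rose1994}
Rose, K. (1994).
A mapping approach to rate-distortion computation and analysis.
\emph{IEEE Transactions on Information Theory}, 40(6):1939--1952.

\bibitem[Wang(2026)]{Wang2026}
Wang, H. (2026).
Preprint on the finiteness of the critical set of homoscedastic Gaussian mixtures, as cited in \citet{Okuno2026} and \citet{AR2026}.

\end{thebibliography}

\end{document}
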